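# A Polynomial Discretization for Planar Weber Problems with Weighted Regions and Block Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a bounded polygonal planning area be divided into polygonal regions, and let travel in each region cost a nonnegative multiple of a block norm. Regions may also be closed to travel or to location. The Weber problem asks for a new facility that minimizes the weighted sum of travel costs from given existing facilities. Barriers, forbidden regions, congested regions and fast roads are special cases.

Cheapest paths are refracted at region boundaries and may enter the same region many times. We prove that a grid of polynomial size nevertheless contains an optimal location if all regions use the same block norm. This location and exact cheapest paths can be found with a number of arithmetic operations that is polynomial in the size of the subdivision and the number of fundamental directions, whatever the weights and coordinates are. For Euclidean distances we obtain a $(1+\varepsilon)$-approximation with the same independence. If the regions carry different polyhedral gauges, we reach additive error $\eta$ in time polynomial in the input size, the anisotropy of the gauges and $\log(1/\eta)$.

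## 1 Introduction

Classical planar location models know two kinds of obstacles. A forbidden region excludes new facilities but can be crossed at the normal cost, whereas a barrier cannot be crossed at all. For block norms both cases have been discretized, following the grid theorem of Durier and Michelot 1985 [10]. Forbidden regions were treated by Hamacher and Nickel 1995 [12] and Nickel 1995 [18]. For convex polyhedral barriers, Hamacher and Klamroth 2000 [11] proved that an optimal location lies on the grid of construction lines rooted at the existing facilities and the barrier corners. This extended the rectilinear result of Larson and Sadiq 1983 [15]. Other objective functions were studied by Dearing, Klamroth and Segars 2005 [9].

Forbidden regions serve in [11] as a relaxation of barriers, and the resulting bounds can be arbitrarily weak. Most real obstacles lie between the two extremes: a swamp or a city center can be crossed, but at a price. Does a polynomial discretization survive when every region has its own price?

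Butt and Cavalier 1997 [3] proposed a grid for congested regions and the rectilinear distance. Sarkar, Batta and Nagi 2004 [19] showed that this grid can miss cheapest paths, proved it adequate for axis-parallel rectangles, and used integer programming for other shapes. Two regions with different norms were considered by Brimberg, Kakhki and Wesolowsky 2003 [2]. For general subdivisions, Labbé, Puerto and Rodríguez-Madrena 2021 [14] gave mixed-integer formulations.

Even the evaluation of a single distance is a well-known problem, the *weighted region problem* of Mitchell and Papadimitriou 1991 [17]. Its Euclidean version cannot be solved by radicals [8]. The approximation schemes known to us have running times that depend on the weights, on the geometry, or on both [1, 6, 7, 17, 20]. Exact polynomial algorithms exist for rectilinear paths among rectilinear weighted regions (Lee, Yang and Chen 1991 [16]) and for $l_1$ and $l_\infty$ paths on unweighted polyhedral surfaces (Cheng and Jin 2014 [5]). We know of none for arbitrary weighted polygons, even under $l_1$.

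In this paper the question is answered for every bounded polygonal subdivision, all nonnegative weights and every block norm. Let $n$ be the size of the subdivision, including the existing facilities, and let $\delta$ be the number of fundamental directions.

- Exact distances and cheapest paths can be computed with $(n\delta)^{O(1)}$ arithmetic operations (Theorem 1).
- The Weber problem has a finite dominating set of size $(n\delta)^{O(1)}$ and is solved within the same type of bound (Theorem 2).
- The Euclidean versions of both problems can be approximated within $1+\varepsilon$ by $(n/\varepsilon)^{O(1)}$ operations, independently of weights and coordinates (Corollary 3).
- If each region has its own polyhedral gauge, the running time for a prescribed additive error is polynomial in the logarithm of the accuracy and in the anisotropy of the gauges (Theorem 3). The scheme of Cheng, Na, Vigneron and Wang 2008 [7] allows arbitrary convex distance functions, but it is polynomial in $1/\varepsilon$ and in the ratio of the largest to the smallest unit cost.

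Our exponents are large, and we have not tried to reduce them.

Among barriers, a shortest path bends only at corners known in advance. Among weighted regions it also bends inside edges, and a construction line may continue in another fundamental direction at every boundary. The main task is to show that only polynomially many of these continuations matter. Two of our tools adapt known ideas. Lemma 4 is a version of the "one angle, one split" principle of Chen and Han 1990 [4], which is also used in [5]. Lemma 5 is the sliding argument of [17], where an $O(n^2)$ bound on the length of Euclidean edge sequences is proved as well. The separation argument of Lemmas 6 and 7, which works for every norm, appears to be new. A toll on the links of a path deals with the many ties of block norms.

Section 2 introduces the model and a canonical choice of paths. Section 3 bounds the length and the number of types of these paths. Section 4 contains the algorithm and the discretization, and Section 5 treats different gauges.

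## 2 Location problems with block norms and weighted regions

A *polyhedral gauge* is a function $\gamma(v)=\min\{\lambda\ge0: v\in\lambda\mathcal P\}$, where $\mathcal P$ is a convex polygon with the origin in its interior. The extreme points of $\mathcal P$ are its *fundamental directions*. If $\mathcal P=-\mathcal P$, then $\gamma$ is a *block norm*.

Let $\mathcal T$ be a finite connected simplicial complex in $\mathbb R^2$ with at least one edge. Its vertices, closed edges and closed triangles are called *faces*. Their total number is $n$ and their union is $F$. Travel costs are given as follows.

- A triangle $\Delta$ has a weight $c_\Delta\ge0$ and a polyhedral gauge $\gamma_\Delta$ with at most $\delta$ fundamental directions. We put $\kappa_\Delta=c_\Delta\gamma_\Delta$.
- An edge $e$ has a nonnegative, positively homogeneous cost $\kappa_e$ on the vectors parallel to it. On these vectors $\kappa_e\le\kappa_\Delta$ whenever $e\subset\Delta$.
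- For a vertex $v$ we put $\kappa_v=0$.

An ordinary edge gets the smaller cost of its neighboring triangles, and a road gets a lower one. Barriers are left out of $F$. Any bounded polygonal subdivision with connected free space can be triangulated into this form with a linear increase in size.

We fix a norm $\|\cdot\|$ and a number $\rho\ge1$, the *anisotropy*, such that

$$\|v\|\le\gamma_\Delta(v)\le\rho\|v\|\qquad\text{for all }\Delta\text{ and }v .$$

Note that $\rho$ does not involve the weights. In the *uniform case* all $\gamma_\Delta$ equal one block norm $\gamma$, and we take $\|\cdot\|=\gamma$ and $\rho=1$.

A *link* is an ordered pair $(X,Y)$ of points in a common face. The smallest such face $Z$ is the *face of the link*, and the link costs $\kappa(X,Y)=\kappa_Z(Y-X)$. For any larger face $Z'$ we have $\kappa(X,Y)\le\kappa_{Z'}(Y-X)$. A *path* is a finite sequence $X_0,\dots,X_k$ in which consecutive points form links, and its cost is the sum of their costs. The infimum of the costs of the paths from $X$ to $Y$ is denoted by $d(X,Y)$. It satisfies the triangle inequality, so $d(X,\cdot)$ is continuous on every face.

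The existing facilities $Ex_1,\dots,Ex_M$ are distinct vertices of $\mathcal T$ with demands $w_m\ge0$. Location is allowed in a nonempty union $L$ of faces. The Weber problem with weighted regions is

$$\min_{X\in L}\ f(X),\qquad f(X):=\sum_{m=1}^M w_m\,d(Ex_m,X).$$

In the classification of Hamacher and Nickel [13] we denote the uniform case by $1/P/\mathcal T/\gamma_{\mathcal T}/\sum$. By an *operation* we mean an addition, subtraction, multiplication, division or comparison.

Fix a vertex $s$. Vertices and edges are called *ports*, and $S$ is their union. The *carrier* of $X\in S$ is the smallest port containing $X$. Two consecutive links with the same face can be merged without increasing the cost. Hence for paths from $s$ to a point of $S$ we may, and always do, assume that all $X_i$ lie in $S$. For the same reason

$$d(s,Y)=\min_{X\in\partial\Delta}\big(d(s,X)+\kappa_\Delta(Y-X)\big)\qquad(Y\in\Delta).\tag{1}$$

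An *itinerary* is a sequence $u=(p_0,\dots,p_k)$ of ports with $p_0=s$ such that each $p_{i-1}\cup p_i$ lies in a face. Let $Z_i$ be the smallest such face, put $|u|=k$, and define

$$g_u(X):=\min\Big\{\sum_{i=1}^k\kappa_{Z_i}(X_i-X_{i-1}):\ X_i\in p_i,\ X_k=X\Big\}\qquad(X\in p_k).$$

The itinerary of a path is the sequence of the carriers of its points. Itineraries are ordered first by length, then by the number of edges in them, and then lexicographically with respect to a fixed numbering of the ports. This total order is preserved when the same port is appended to two itineraries.

Let $\tau>0$ be a *toll*. The *tolled cost* of a path with $k$ links is its cost plus $k\tau$, and $d_\tau(X)$ is the least tolled cost from $s$ to $X\in S$. Clearly $d_\tau(X)\to d(s,X)$ as $\tau\to0$. A path from $s$ to $X$ is *canonical* if it lexicographically minimizes the pair (tolled cost, itinerary) among all such paths. The *label* of an itinerary $u$ at $X$ is the pair $(g_u(X)+\tau|u|,\,u)$.

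**Lemma 1**

*(a) Every $X\in S$ is reached by a canonical path. Let $u(X)$ be its itinerary. Among the itineraries ending in the carrier of $X$, $u(X)$ has the smallest label at $X$, and this label is $(d_\tau(X),u(X))$.*

*(b) Initial parts of canonical paths are canonical. A canonical path repeats no point, and no two consecutive links have the same face.*

**Proof:** (a) Points attaining $g_u(X)$ form a path of cost at most $g_u(X)$. Its itinerary is $u$, possibly with some edges replaced by vertices. So its pair (tolled cost, itinerary) is at most the label of $u$. Conversely, the pair of any path is at least the label of its own itinerary. Since $\tau>0$, only finitely many labels lie below any given bound. Thus a smallest label exists, and it is also the smallest pair.

(b) Replacing an initial part by a better one would improve the whole path. Deleting a loop or merging two links with the same face would save a toll. □

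We call the itineraries $u(X)$, $X\in S$, *canonical*.

**Lemma 2** *The function $g_u$ is convex and piecewise linear with at most $\delta|u|$ pieces for $|u|\ge1$. It can be computed with a number of operations polynomial in $\delta|u|$.*

**Proof:** Let $g$ be convex and piecewise linear with $q$ pieces on a port $p$, where $q=0$ for a vertex, and let $Z\supset p$ be a face. By induction it suffices to write

$$h(Y)=\min_{X\in p}\big(g(X)+\kappa_Z(Y-X)\big)\qquad(Y\in Z)$$

explicitly as a maximum of at most $q+\delta$ affine functions. We have $\kappa_Z(v)=\max_{\xi\in Q}\xi\cdot v$ for a possibly degenerate convex polygon $Q$ with at most $\delta$ vertices. By the minimax theorem,

$$h(Y)=\max_{\xi\in Q}\Big(\xi\cdot Y+\min_{X\in p}\big(g(X)-\xi\cdot X\big)\Big).$$

The inner minimum is affine in $\xi$ between the $q$ parallel lines on which the slope of $\xi$ along $p$ equals a slope of $g$. Hence the maximum is attained at a vertex of $Q$ or at an end of one of at most $q$ chords of $Q$.

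Along such a chord $\xi$ changes by a multiple of a normal $\nu$ of $p$. The objective changes by the same multiple of $\nu\cdot(Y-X)$, which does not depend on $X\in p$. Since $Z$ lies on one side of the line through $p$, the same end of the chord is best for all $Y\in Z$. This leaves at most $q+\delta$ values of $\xi$. □

## 3 Bounds for canonical paths

A link is a *crossing* if its points lie in the relative interiors of two different edges. It is a *run* if they lie in the relative interior of the same edge. Every other link has a vertex as an end. The face of a crossing is a triangle.

**Lemma 3** *Let $(X,Y)$ and $(X',Y')$ be crossings of canonical paths in the same triangle $\Delta$. If the two segments intersect, then $u(X)=u(X')$.*

**Proof:** The triangle inequality for $\kappa_\Delta$, applied at a common point of the segments, gives

$$\kappa(X,Y')+\kappa(X',Y)\le\kappa(X,Y)+\kappa(X',Y').$$

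So exchanging the last links of the canonical paths to $Y$ and $Y'$ does not increase the sum of their tolled costs. Both new paths therefore have minimal tolled cost. Canonicity at $Y$ gives $u(X)\le u(X')$, and canonicity at $Y'$ gives the reverse inequality. □

A *channel of length $j$* is a sequence $(e_0,\dots,e_j)$ of edges visited by $j$ consecutive crossings of some canonical path. The polygonal line formed by these crossings is an *occurrence* of the channel. If $\Delta_i$ is the triangle of the $i$-th crossing, then $\Delta_i$ and $\Delta_{i+1}$ lie on opposite sides of $e_i$, by Lemma 1(b). A single edge counts as a channel of length $0$.

**Lemma 4** *There are at most $3n(j+1)$ channels of length $j$.*

**Proof:** This is clear for $j\le1$. A channel of length $j\ge1$ that ends in $e$ can only be continued through the triangle $\Delta$ beyond $e$, and in at most two ways. Say that it *splits* if both continuations are channels. There are at most $3n$ pairs $(e,\Delta)$. It suffices to show that at most one channel of length $j$ splits at each pair.

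Suppose that two different channels $A=(e_i)$ and $A'=(e_i')$ of length $j$ split at $(e,\Delta)$. Let $i<j$ be the largest index with $e_i\ne e_i'$. The channels use the same triangles $\Delta_{i+1},\dots,\Delta_j$, and $e_i,e_i',e_{i+1}$ are the three sides of $\Delta_{i+1}$. Left and right will refer to the direction of travel. We may assume that $A$ enters $\Delta_{i+1}$ through the side that contains the left end of $e_{i+1}$.

Choose an occurrence of $A$ that continues to the right in $\Delta$, and an occurrence of $A'$ that continues to the left. For $l=i+1,\dots,j+1$, their $l$-th crossings start at points with different canonical itineraries, because these itineraries contain $e_i$ and $e_i'$ at the same distance from their ends. By Lemma 3 the $l$-th crossings are disjoint.

It follows that the first occurrence lies to the left of the second on $e_{i+1}$. Disjoint segments between the same two sides of a triangle preserve this order, so the same holds on $e_j=e$. But then the two crossings of $\Delta$ intersect, a contradiction. □

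**Lemma 5** *Between any two runs, a canonical path visits a vertex.*

**Proof:** Otherwise there are runs $(X_{a-1},X_a)$ and $(X_b,X_{b+1})$ with only crossings between them. By Lemma 1(b), $a<b$. Move $X_a$ along its edge by a parameter $t$, and move $X_{a+1},\dots,X_b$ along their edges so that all these crossings keep their directions. This is possible because a crossing is parallel to neither of its edges. The moving points are affine functions of $t$.

Consider the maximal interval around $t=0$ on which no moving point reaches a vertex and neither run shrinks to a point. It is bounded. On it the cost is affine in $t$, and hence constant by optimality. At an end of the interval we get a path of no greater cost in which either a link can be deleted or an edge of the itinerary has become a vertex. Both contradict canonicity. □

It remains to limit long sequences of crossings. Lengths of polygonal lines are measured with $\|\cdot\|$.

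**Lemma 6** *Let $X_0,\dots,X_n$ and $X_0',\dots,X_n'$ be two occurrences of a channel of length $n$, with lengths $\ell$ and $\ell'$. Then $\|X_i-X_i'\|\le\ell+\ell'$ for all $i$.*

**Proof:** Suppose this fails for some $i$. The balls of radius $\ell$ around $X_i$ and of radius $\ell'$ around $X_i'$ are then disjoint, so some line $H$ strictly separates the two occurrences. Hence $H$ meets each edge $e_l$ of the channel in exactly one point $Y_l$, which lies between $X_l$ and $X_l'$.

The points $Y_{l-1}$ and $Y_{l+1}$ lie strictly on opposite sides of the line through $e_l$. Thus $Y_0,\dots,Y_n$ are strictly monotone along $H$, and the edges $e_0,\dots,e_n$ are distinct. But $\mathcal T$ has fewer than $n$ edges. □

A *valley* is a sequence of $2n$ consecutive crossings in which the triangle of the $(n+1)$-st crossing has the smallest weight. Its *center* is the point where that crossing starts.

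Any $2n^2+1$ consecutive crossings contain a valley. To see this, start at the middle crossing. As long as one of the $n$ preceding or $n-1$ following crossings has a strictly smaller weight, move to it. There are at most $n-1$ moves, so all crossings inspected lie within $n^2$ positions of the middle.

Let $\Gamma>0$ be an upper bound on the sum, over all edges, of the cost of traversing the edge in its more expensive direction. Travel along edges shows that $d_\tau\le\Gamma+n\tau$ on $S$.

**Lemma 7** *Suppose that a canonical path contains $r$ valleys with the same channel and without common links. Then $r\le2$ in the uniform case. In general,*

$$r\le1+2\rho\ln(1+n+\Gamma/\tau).$$

**Proof:** Number the valleys along the path. Let $X^i$ be the center of the $i$-th valley, and let $a_i$ and $b_i$ be the lengths of its halves before and after $X^i$. Let $c$ be the common smallest weight. Every link in a valley costs at least $c$ times its length, and all centers lie in one triangle of weight $c$.

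For $i<j$, the part of the path from $X^i$ to $X^j$ has at least two links. Replacing it by a single link cannot reduce the tolled cost. Therefore

$$\tau+c\Big(b_i+\sum_{i<l<j}(a_l+b_l)+a_j\Big)\le\rho c\,\|X^j-X^i\|.\tag{2}$$

In particular $c>0$ if $r\ge2$. Lemma 6, applied to the first halves and to the second halves, gives

$$\|X^j-X^i\|\le\min\{a_i+a_j,\ b_i+b_j\}.\tag{3}$$

Let $\rho=1$ and $r\ge3$. For $(i,j)=(1,2)$, inequalities (2) and (3) give $b_1+a_2<b_1+b_2$. For $(i,j)=(2,3)$ they give $b_2+a_3<a_2+a_3$. Thus $a_2<b_2<a_2$, which is impossible.

For general $\rho$ put $\sigma(i,j)=\tau+c\sum_{i\le l\le j}(a_l+b_l)$, where an empty sum is zero. Bounding the minimum in (3) by the mean and using (2), we obtain

$$\sigma(i+1,j-1)\le\tfrac\rho2\big(\sigma(i,j)-\sigma(i+1,j-1)\big)\qquad(i<j).$$

Thus $\sigma(i,j)\ge(1+2/\rho)\,\sigma(i+1,j-1)$, and

$$(1+2/\rho)^{\lfloor r/2\rfloor}\,\tau\le\sigma(1,r)\le\tau+\Gamma+n\tau .$$

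The claim follows from $\ln(1+2/\rho)\ge1/\rho$. □

**Corollary 1** *Canonical paths have at most $K(\tau)$ links, where $K(\tau)=O(n^4)$ in the uniform case and $K(\tau)=O(\rho n^4\log(n+\Gamma/\tau))$ in general. There are $O(n^3K(\tau)^4)$ canonical itineraries.*

**Proof:** A canonical path has at most $2n$ links with a vertex as an end and, by Lemma 5, at most $n$ runs. Its crossings therefore form at most $3n+1$ maximal sequences. Cut each sequence into blocks of $2n^2+1$ crossings and a shorter remainder. The remainders contain $O(n^3)$ links in total.

Every block contains a valley. By Lemma 4 the valleys have $O(n^2)$ different channels, and Lemma 7 limits the number $r$ of blocks for each channel. Hence the blocks contain $O(rn^4)$ links, which proves the first assertion.

Now let $v$ be the last vertex of a canonical itinerary. The part up to $v$ is $u(v)$, by Lemma 1(b). By Lemma 5 the rest is empty, or is one channel, or consists of two channels joined by a run. Lemma 4 shows that there are $O(nK(\tau)^2)$ channels of length at most $K(\tau)$. Multiplying the numbers of choices gives the second assertion. □

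## 4 A finite dominating set for weighted regions with block norms

We first compute the canonical itineraries without ever keeping a noncanonical one. The method is of Dijkstra type, as in [17]. For a set $\mathcal A$ of itineraries and $X\in S$, let $\lambda_{\mathcal A}(X)$ be the smallest label at $X$ among the members of $\mathcal A$ that end in the carrier of $X$. It is infinite if there is no such member. The *value* of a label is its first component.

**Algorithm to construct the canonical itineraries:**

1. Let $\mathcal A:=\{(s)\}$.
2. Let $\mathcal A^+$ consist of $\mathcal A$ and all extensions of its members by one port. Determine $I:=\{X\in S:\lambda_{\mathcal A^+}(X)<\lambda_{\mathcal A}(X)\}$. If $I=\emptyset$, go to Step 4.
3. Let $\theta$ be the infimum of the values of $\lambda_{\mathcal A^+}$ on $I$. For every $X\in I$ where this value is less than $\theta+\tau$, add the itinerary attaining $\lambda_{\mathcal A^+}(X)$ to $\mathcal A$. Go to Step 2.
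4. **Output:** $\mathcal A$.

**Lemma 8** *The algorithm outputs the set of all canonical itineraries. The number of operations is polynomial in $n$, $\delta$ and $K(\tau)$.*

**Proof:** Call $X$ *open* if $u(X)\notin\mathcal A$. By Lemma 1(a), every point of $I$ is open.

Let $X$ be open, and let $X'$ be the first open point on a canonical path to $X$. Since $s$ is not open, $X'$ has a predecessor, which is not open. Hence $u(X')\in\mathcal A^+$. It follows that $X'\in I$ and $\lambda_{\mathcal A^+}(X')=(d_\tau(X'),u(X'))$. In particular, the algorithm does not stop while a point is open.

We also have $d_\tau(X')\ge\theta$, so $X\ne X'$ would imply $d_\tau(X)\ge\theta+\tau$. A point $X$ used in Step 3 satisfies $d_\tau(X)<\theta+\tau$. For such a point $X=X'$, and the itinerary added is $u(X)$. By the definition of $\theta$, at least one such point exists. Thus every round adds only canonical itineraries, at least one of them new, and Corollary 1 bounds the number of rounds.

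By Lemma 2, a round involves polynomially many affine pieces on each edge. Subdivide the edge at their endpoints and at the pairwise intersections of their graphs, tolls included. The order of the labels is constant on each resulting point and open interval. Steps 2 and 3 can be read off from this subdivision. □

**Theorem 1** *Consider the uniform case, and let $s$ be a vertex. Every point of $F$ is reached from $s$ by a cheapest path with $O(n^4)$ links. On each edge, $d(s,\cdot)$ is piecewise linear with $(n\delta)^{O(1)}$ pieces. These functions, and a cheapest path to any given point, can be computed with $(n\delta)^{O(1)}$ operations. For rational data the running time is polynomial in the input length.*

**Proof:** The functions $g_u$ do not depend on $\tau$, and the toll only shifts their graphs. Consequently every number compared by the algorithm has the form $\alpha+\beta\tau$. We run the algorithm symbolically, storing the pairs $(\alpha,\beta)$ and comparing them lexicographically.

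Any finite part of this run agrees with the actual run for all sufficiently small $\tau>0$. In the uniform case the bound of Lemma 8 does not depend on $\tau$. So the symbolic run stops within that bound, and its output $\mathcal A$ is correct for all sufficiently small $\tau$. Letting $\tau\to0$ in Lemma 1(a) yields

$$d(s,X)=\min\{g_u(X):\ u\in\mathcal A\text{ ends in the carrier of }X\}\qquad(X\in S).$$

By continuity, this formula describes $d(s,\cdot)$ on each closed edge as the lower envelope of polynomially many functions from Lemma 2. A cheapest path is recovered by following a minimizing itinerary backwards. Points inside a triangle need one more link, by (1).

Each piece of a function $g_u$ is determined by a basic solution of a linear program of polynomial size. For rational data it therefore has polynomial encoding length. All other numbers arise from these pieces and the data by a bounded number of operations. □

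We can now define the grid. The *roots* are the vertices of $\mathcal T$ and the breakpoints of the functions $d(Ex_m,\cdot)$ on the edges. In each triangle $\Delta$, draw through every root on $\partial\Delta$ the chords parallel to the fundamental directions of $\gamma_\Delta$. These chords are the *construction lines*. They cut $\Delta$ into closed convex *cells*.

The set $\mathcal P(\mathcal G)$ of *grid points* consists of the roots and the extreme points of the cells. The construction resembles that of [11], but the points at which cheapest paths are refracted now supply additional roots. The grid does not depend on the demands $w_m$.

**Lemma 9** *On each side $e$ of a triangle $\Delta$ let $D_e$ be a continuous function that is affine between consecutive roots. Then*

$$D(Y):=\min_e\ \min_{X\in e}\big(D_e(X)+\kappa_\Delta(Y-X)\big)$$

*is concave on every cell $C\subset\Delta$.*

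**Proof:** Let $J$ be a segment between consecutive roots $R,R'$ on $e$, and let $Y\in\operatorname{int}(C)$. The function $X\mapsto D_e(X)+\kappa_\Delta(Y-X)$ is piecewise linear on $J$. It can break only where $Y-X$ is a positive multiple of a fundamental direction $d_j$. Its minimum is therefore attained at $R$, at $R'$, or at a point $X_j(Y)\in J$ of this kind.

No construction line through $R$ or $R'$ meets $\operatorname{int}(C)$. Hence the candidates $R$ and $R'$ have values that are affine in $Y\in\operatorname{int}(C)$. For the same reason $X_j(Y)$ exists either for all $Y\in\operatorname{int}(C)$ or for none. If it exists, it is affine in $Y$, and so is its value.

Thus $D$ is a minimum of finitely many affine functions on $\operatorname{int}(C)$. By continuity it is concave on $C$. □

**Theorem 2** *In the uniform case, $|\mathcal P(\mathcal G)|=(n\delta)^{O(1)}$, and for every choice of the demands one of the grid points in $L$ is optimal for $1/P/\mathcal T/\gamma_{\mathcal T}/\sum$. An optimal location can be found with $(n\delta)^{O(1)}$ operations, and in polynomial time for rational data.*

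**Proof:** By Theorem 1 and $M\le n$, there are polynomially many roots. Hence there are polynomially many construction lines and grid points.

The set $L$ is a finite union of cells, segments between consecutive roots, and vertices. On each of these sets every $d(Ex_m,\cdot)$ is concave, by (1) and Lemma 9 or by the definition of the roots. So $f$ is concave there and attains its minimum at an extreme point, which is a grid point. Formula (1) and the candidates in the proof of Lemma 9 allow us to evaluate $f$ at a point with polynomially many operations. □

This justifies the following procedure.

**Refracted Construction Line Algorithm for $1/P/\mathcal T/\gamma_{\mathcal T}/\sum$:**

1. For each $m$, compute $d(Ex_m,\cdot)$ on all edges.
2. Draw the construction lines through the roots and determine $\mathcal P(\mathcal G)$.
3. **Output:** a point of $\mathcal P(\mathcal G)\cap L$ with the smallest value of $f$.

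**Corollary 2** *In the uniform case, for every $p\ge1$ the function $\sum_m w_m\min_{i\le p}d(Ex_m,X_i)$ attains its minimum over $L^p$ at a tuple of grid points.*

**Proof:** Fix an allocation of each existing facility to a new one. Apply Theorem 2 to each new facility, giving demand zero to the existing facilities not allocated to it. □

**Corollary 3** *Let travel in every edge and triangle cost a nonnegative multiple of the Euclidean length, with no edge more expensive than an adjacent triangle. For $0<\varepsilon\le1$, a path between two given vertices and a Weber location that are optimal within the factor $1+\varepsilon$ can be found with $(n/\varepsilon)^{O(1)}$ operations.*

**Proof:** Put $k=\lceil\varepsilon^{-1/2}\rceil$. Let $\gamma$ be the block norm with fundamental directions

$$\pm\Big(\frac{k^2-i^2}{k^2+i^2},\ \frac{2ki}{k^2+i^2}\Big),\qquad -k\le i<k .$$

These points lie on the unit circle, with angular gaps of at most $2/k$. Hence

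$$\|v\|_2\le\gamma(v)\le\frac{\|v\|_2}{\cos(1/k)}\le(1+\varepsilon)\|v\|_2 .$$

The same inequalities hold for the costs of all paths. Now apply Theorems 1 and 2 to $\gamma$. □

## 5 Regions with different gauges

Theorem 1 fails if the regions use different block norms. The reason is the spiraling observed in [7].

For an example, divide $\{|x|+|y|\le1\}$ into its four quadrants. Give the first quadrant the cost $2|v_1+v_2|+|v_1+2v_2|$, give the other quadrants its rotated copies, and give each edge the smaller neighboring cost. Every link costs at least twice the decrease of $|x|+|y|$ along it, and a nonzero link ending at the origin costs strictly more. So every path from $(1,0)$ to the origin costs more than $2$. On the other hand, the links of the spiral $(1,0),(0,\frac12),(-\frac14,0),\dots$ cost $1,\frac12,\frac14,\dots$ Hence the distance is $2$, and no path with finitely many links attains it.

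The general bound in Lemma 7 shows that such spirals can be cut off cheaply.

**Theorem 3** *Let the triangles carry arbitrary nonnegative weights and arbitrary, possibly nonsymmetric, polyhedral gauges of anisotropy at most $\rho$. Put $W=\sum_m w_m$. For every $\eta>0$, a point $X\in L$ with $f(X)\le\min_L f+\eta$ can be found with a number of operations polynomial in*

$$n,\quad \delta,\quad \rho\quad\text{and}\quad\log(2+\Gamma W/\eta).$$

*For rational data the running time is polynomial in these quantities and the input length.*

**Proof:** Fix $s=Ex_m$. A canonical path for the toll $\tau/2$ shows that $d_\tau\le d_{\tau/2}+\frac\tau2K(\tau/2)$. Iterating this inequality and using Corollary 1, we get on $S$

$$0\le d_\tau-d(s,\cdot)\le E:=\sum_{i\ge1}2^{-i}\tau K(2^{-i}\tau)=O\big(\tau\rho n^4\log(n+\Gamma/\tau)\big).$$

A toll $\tau=2^{-t}\Gamma$ with an integer $t=O(\log(n\rho(2+\Gamma W/\eta)))$ gives $WE\le\eta$. For this toll, Lemma 8 produces all canonical itineraries within the asserted bound.

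For each edge $e$ let $D_e^m$ be the minimum of the functions $g_u$ over the canonical itineraries ending in $e$. Then

$$d(Ex_m,\cdot)\le D_e^m\le d(Ex_m,\cdot)+E$$

in the relative interior of $e$, and by continuity on all of $e$. Extend these functions to each triangle as in Lemma 9. By (1), the same inequalities hold there. At a vertex use the function of any incident edge.

We thus obtain on each face of $L$ a function $\tilde f$ with $f\le\tilde f\le f+\eta$. Take the vertices and the breakpoints of all $D_e^m$ as roots. By Lemma 9, $\tilde f$ attains its minimum over the face at one of polynomially many grid points. The best of these points over all faces of $L$ has the required property. Encoding lengths are bounded as in Theorem 1. □

With $M=1$ and $L$ a single vertex, the proof also gives a path whose cost exceeds the distance by at most $\eta$.

## 6 Conclusion and future research

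Polynomial discretization does not depend on obstacles being either transparent or impenetrable. For one block norm it holds for all nonnegative weights on a bounded polygonal subdivision, once the refraction points on the edges are added to the roots of the grid.

Three questions remain. First, our exponents should be far from the truth. For example, Corollary 1 allows $O(n^4)$ links, compared with $O(n^2)$ in the Euclidean analysis of [17]. Second, the bound $r\le2$ in Lemma 7 uses the symmetry of the norm, so for a single nonsymmetric gauge we only obtain Theorem 3. Third, we do not know whether the dependence on $\rho$ in Theorem 3 can be reduced to a polynomial in $\log\rho$.

## References

[1] L. Aleksandrov, A. Maheshwari, and J.-R. Sack. Determining approximate shortest paths on weighted polyhedral surfaces. *Journal of the ACM*, 52:25–53, 2005.

[2] J. Brimberg, H.T. Kakhki, and G.O. Wesolowsky. Location among regions with varying norms. *Annals of Operations Research*, 122:87–102, 2003.

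[3] S.E. Butt and T.M. Cavalier. Facility location in the presence of congested regions with the rectilinear distance metric. *Socio-Economic Planning Sciences*, 31:103–113, 1997.

[4] J. Chen and Y. Han. Shortest paths on a polyhedron. In *Proceedings of the 6th Symposium on Computational Geometry*, pages 360–369, 1990.

[5] S.-W. Cheng and J. Jin. Shortest paths on polyhedral surfaces and terrains. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, pages 373–382, 2014.

[6] S.-W. Cheng, J. Jin, and A. Vigneron. Triangulation refinement and approximate shortest paths in weighted regions. In *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, pages 1626–1640, 2015.

[7] S.-W. Cheng, H.-S. Na, A. Vigneron, and Y. Wang. Approximate shortest paths in anisotropic regions. *SIAM Journal on Computing*, 38:802–824, 2008.

[8] J.-L. De Carufel, C. Grimm, A. Maheshwari, M. Owen, and M. Smid. A note on the unsolvability of the weighted region shortest path problem. *Computational Geometry*, 47:724–727, 2014.

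[9] P.M. Dearing, K. Klamroth, and R. Segars. Planar location problems with block distance and barriers. *Annals of Operations Research*, 136:117–143, 2005.

[10] R. Durier and C. Michelot. Geometrical properties of the Fermat-Weber problem. *European Journal of Operational Research*, 20:332–343, 1985.

[11] H.W. Hamacher and K. Klamroth. Planar Weber location problems with barriers and block norms. *Annals of Operations Research*, 96:191–208, 2000.

[12] H.W. Hamacher and S. Nickel. Restricted planar location problems and applications. *Naval Research Logistics*, 42:967–992, 1995.

[13] H.W. Hamacher and S. Nickel. Classification of location models. *Location Science*, 6:229–242, 1998.

[14] M. Labbé, J. Puerto, and M. Rodríguez-Madrena. Shortest paths and location problems in a continuous framework with different $\ell_p$-norms on different regions. arXiv:2110.07866, 2021.

[15] R.C. Larson and G. Sadiq. Facility locations with the Manhattan metric in the presence of barriers to travel. *Operations Research*, 31:652–669, 1983.

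[16] D.T. Lee, C.D. Yang, and T.H. Chen. Shortest rectilinear paths among weighted obstacles. *International Journal of Computational Geometry and Applications*, 1:109–124, 1991.

[17] J.S.B. Mitchell and C.H. Papadimitriou. The weighted region problem: finding shortest paths through a weighted planar subdivision. *Journal of the ACM*, 38:18–73, 1991.

[18] S. Nickel. *Discretization of Planar Location Problems.* Shaker Verlag, Aachen, 1995.

[19] A. Sarkar, R. Batta, and R. Nagi. Commentary on facility location in the presence of congested regions with the rectilinear distance metric. *Socio-Economic Planning Sciences*, 38:291–306, 2004.

[20] Z. Sun and J.H. Reif. On finding approximate optimal paths in weighted regions. *Journal of Algorithms*, 58:1–32, 2006.
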